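# Window Flow Control Networks with Random Service: Matching Backlog Bounds for Arbitrary Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the backlog of a network of window flow control loops with random service. The loops may be nested, overlap, fork and join, and have fixed windows and delays. The bound is a geometric series in an explicit matrix that depends on a parameter $\theta$. For independent Markov-modulated servers we prove a converse: the same series, at a larger $\theta$, bounds the mean backlog from below. The ratio of the two values of $\theta$ does not depend on the topology, the size, the windows or the delays. Under heavy load, it is an absolute constant times the squared number of burstiness classes. For finitely many types of exponential or On-Off servers and positive loop delays, heavy load is not needed, and the ratio depends on the types and on a lower bound for the traffic rate. In both cases, a loop that contains a heavily loaded server, and no other server of its class, must have a delay at least logarithmic in that server's relaxation time.

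## I. Introduction

In the deterministic network calculus, a flow control loop is absorbed into a subadditive closure, and loops can be combined at will [1]–[3]. Random service makes this much harder. Shekaramiz, Liebeherr and Burchard [4] bounded the moment-generating function (MGF) of the service of one loop around one server, with i.i.d. or two-state Markov-modulated service. They left nested loops open. Beck and Schmitt [5] treated more general service in a loop, and Lübben and Fidler [6] estimated the service of adaptive loops from measurements. Two questions have remained: what service does a network of loops offer, and how much does an MGF analysis [7] lose in estimating it?

Related questions have been studied for event graphs and blocking networks. Baccelli and Konstantopoulos [8] bounded cycle times from one side by a comparison with branching processes. Lelarge [9] expressed the tail exponent of the delay through a limiting log-MGF, which in general is not explicit. Martin [10] analyzed long tandems, and Rajsbaum and Sidi [11] related the throughput of synchronized networks to their degrees. Zeng et al. [12], [13] gave conditions under which the throughput of a growing fork-join network stays positive. To our knowledge, no earlier result determines the required windows, or the backlog, for arbitrary topologies with feedback delays.

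In this paper, we answer both questions up to a factor that is independent of the network layout. The result is simplest for identical, independent, heavily loaded servers, on a graph without self-loops or parallel links. Let the servers have mean rate $C$ and variance $v$ per slot, and let traffic arrive at rate $r<C$. If the link from $i$ to $j$ has window $w_{ij}$ and delay $d_{ij}$, set

$$Q_{ij}(\theta)=e^{-\theta(w_{ij}-rd_{ij})},\qquad m=\frac{v}{C-r},$$

with $Q_{ij}=0$ where there is no link. For an absolute constant $K$, the mean backlog is finite if the spectral radius of $Q(1/(Km))$ is below $1/2$. It is finite only if the spectral radius of $Q(K/m)$ is below $1/2$. The constant affects only the *allowance* $w-rd$. The bandwidth-delay product $rd$ enters exactly.

Theorems 2 and 3 give matching bounds on the backlog itself. They admit servers with different rates and variances, constant-rate servers, parallel links and self-loops. They assume independence, heavy load, and a logarithmic lower bound on the delay of certain loops. Their gap is a factor $K^2L^2$ in $\theta$, where $L$ is the number of octaves occupied by the values $v/(C-r)$ of the servers. Theorem 4 removes the load assumption for a fixed list of server types, including the exponential and On-Off models of [4], when all loops have positive delay.

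The upper bound rests on a norm under which concatenation is submultiplicative (Theorem 1). It uses a rate relaxation, as in [15], and the path counting is in the spirit of [8]. The lower bound constructs a bad route through the network by a stopping rule. The principle that a maximum over randomly weighted alternatives recovers the logarithm of their number is familiar from Sudakov's inequality and from [16].

Our absolute constants are large and not optimized, so the converse is a structural statement. It covers a single flow with fixed windows, and we do not know whether the dependence on $L$ can be avoided.

Sec. II describes the model, and Sec. III derives the general MGF bound. Sec. IV proves the matching bounds under heavy load, and Sec. V treats other loads. Sec. VI evaluates the bounds for several topologies, and Sec. VII concludes.

## II. Bivariate Network Calculus for Networks

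### A. Networks, routes and backlog

Time is slotted. We write $f\otimes g(s,t)=\min_{s\le u\le t}\{f(s,u)+g(u,t)\}$, and $f^*$ for the subadditive closure.

A *network* is a finite directed graph, possibly with parallel links and self-loops. Its nodes are an input without incoming links, an output without outgoing links, and servers. Every server lies on a walk from the input to the output. Server $j$ offers the service $S_j(s,t)=\sum_{k=s}^{t-1}c_{j,k}$, with $c_{j,k}\ge0$. Link $e$ has a window $w_e\ge0$ and an integer delay $d_e\ge 0$. Cumulative arrivals and departures satisfy

$$A_j(t)=\min_{e:\,i\to j}\{D_i(t-d_e)+w_e\},\qquad D_j(t)=\min_{s\le t}\{A_j(s)+S_j(s,t)\}.\tag{1}$$

A data link has $w_e=0$. A link that carries acknowledgements points upstream and has $w_e>0$. The system of [4] is one server with a self-loop. Queueing and outages on a return path are modelled by placing a server on that path.

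A *route* is a walk from the input to the output with a *sojourn* $[s,t)$, possibly empty, at each visit to a server. Each link advances time by its delay. The service of a route is the sum of its windows and of the amounts $S_j(s,t)$ over its sojourns. Unrolling (1), as in [3], gives the equivalent service process $S_{\rm net}(s,t)$ of the network. It is the least service of a route that starts at time $s$ and ends at time $t$.

Fix a rate $r>0$. The *deficit* of a route is $r$ times its duration minus its service. The steady-state backlog for arrivals at the constant rate $r$ is the largest deficit,

$$B=\sup_{t\ge0}\{rt-S_{\rm net}(-t,0)\}.\tag{2}$$

We call $r$ *sustainable* if $E[B]<\infty$.

The variable $B$ also controls the usual service measures. We have $S_{\rm net}(-t,0)\ge rt-B$ for all $t$, so a tail bound on $B$ is a statistical service curve. If $E[e^{\theta B}]<\infty$, the effective capacity $\liminf_t-\frac1{\theta t}\log E[e^{-\theta S_{\rm net}(-t,0)}]$ is at least $r$. If $E[B]=\infty$, it is at most $r$ for every $\theta>0$, by a union bound in (2).

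### B. Service processes

We trace routes backwards from the output, and refer to time $-s$ as *age* $s$. Let $\mathcal F_s$ be generated by the service, and by any modulating states, in slots $-1,\dots,-s$. For a stationary server with mean rate $C_j$ and for $0\le s\le t$, set

$$G_j(s,t)=r(t-s)-S_j(-t,-s),\qquad X_j(s,t)=C_j(t-s)-S_j(-t,-s),$$

and $R_j(s,t)=\max_{s\le a\le b\le t}|X_j(a,b)|$.

The server is *regular*, with variance $v_j>0$ and integer burst length $t_j\ge1$, if the following hold for all $s,t\ge0$.

- **(R1)** $E[e^{\theta R_j(s,s+t)}\mid\mathcal F_s]\le10\,e^{4v_j\theta^2t}$ for $0<\theta\le(v_jt_j)^{-1/2}$.
- **(R2)** $|E[X_j(s,s+t)\mid\mathcal F_s]|\le\sqrt{v_jt_j}$.
- **(R3)** If $t\ge t_j$, then $Pr(\pm X_j(s,s+t)\ge\sqrt{v_jt}\mid\mathcal F_s)\ge1/10$ for each sign.

Taking $\theta=(v_jt)^{-1/2}$ in (R1), and using $x^2\le e^x$ for $x\ge0$, gives

$$E[X_j(s,s+t)^2\mid\mathcal F_s]\le24^2\,v_jt\qquad(t\ge t_j).\tag{3}$$

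**Lemma 1.** *Let the service be modulated by a stationary irreducible finite Markov chain, with an MGF that is finite near zero in each state. If its asymptotic variance $v$ is positive, the server is regular with variance $v$ and some burst length. This includes i.i.d. service.*

*Proof.* The time-reversed process is of the same type. We use three standard facts about such processes [17, Ch. XI]. First, the conditional mean of $X(s,s+t)$ is bounded uniformly in $t$. Second, $X(s,s+t)/\sqrt{vt}$ is asymptotically standard normal from every state. These give (R2) and (R3) for a large burst length.

Third, for small $|\theta|$ there is a martingale $h_\theta(J_t)e^{\theta X(s,s+t)-t\Lambda(\theta)}$, where $J_t$ is the state, $\Lambda(\theta)=v\theta^2/2+O(\theta^3)$, and $h_\theta\to1$ as $\theta\to0$. Doob's $L^2$ inequality then gives, for sufficiently small $|\theta|$,

$$E\Big[\max_{u\le t}e^{2\theta X(s,s+u)}\,\Big|\,\mathcal F_s\Big]\le5e^{t\Lambda(2\theta)}\le5e^{4v\theta^2t}.$$

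Since $R(s,s+t)\le2\max_{u\le t}|X(s,s+u)|$, adding the bounds for $\theta$ and $-\theta$ yields (R1). ∎

## III. Towards an Analysis of Nested Feedback

### A. Challenges

A union bound over routes counts every slot in which a route can enter or leave a server. Routes that differ by a few slots have nearly the same deficit, so this count is too large. It is the source of the factor $d$ in the term $de^{-\theta w}$ of [4, Theorem 2].

On the other hand, we cannot restrict attention to the worst cycle. A route that can choose between many servers, or between well-separated times, does find larger deficits. A tight bound must count these choices and no others.

### B. The connection matrix

Let $V$ be a set of servers, and suppose that all other servers have constant rates. A route then alternates between sojourns in $V$ and deterministic *connections*, which visit no server of $V$. For $i\in V\cup\{{\rm in}\}$ and $j\in V\cup\{{\rm out}\}$, let $W_{ij}(u)\in[0,\infty]$ be the least service of a connection from $i$ to $j$ with duration $u$. This is a shortest-path computation. The *allowance* of the connection is

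$$\lambda_{ij}(u)=W_{ij}(u)-ru .$$

Given $\theta>0$ and numbers $\epsilon_j>0$ for $j\in V$, with $\epsilon_{\rm out}=\infty$, define for $i\in V$ and $j\in V\cup\{{\rm out}\}$

$$q_j=\sup_ue^{-\theta\lambda_{{\rm in},j}(u)},\qquad Q_{ij}=(1-e^{-\theta\epsilon_i})\sum_{t\ge0}\max_{u\le t}e^{-\theta[\lambda_{ij}(u)+\min(\epsilon_i,\epsilon_j)(t-u)]}.\tag{4}$$

If the only connection is a single link $(w,d)$ and $\epsilon_i\le\epsilon_j$, then $Q_{ij}=e^{-\theta(w-rd)}$. We use the convention $0\cdot\infty=0$.

### C. An MGF bound for every topology

In the next theorem the connections $W_{ij}$ are arbitrary, and the members of $V$ may be any elements with bivariate service processes. We require only that $G_j(s,t)$ is $\mathcal F_t$-measurable. Neither additivity nor independence is needed. Let

$$H_j(s,t)=\max_{s\le a\le b\le t}\{G_j(a,b)+\epsilon_j(b-a)\}$$

be the peak backlog of element $j$ in isolation, when it is fed at rate $r+\epsilon_j$.

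**Theorem 1.** *Let $\alpha_j=e^{-\theta\epsilon_j}$, and suppose that for all $j\in V$ and $s\ge0$,*

$$(1-\alpha_j)\sum_{t\ge0}\alpha_j^{\,t}\,E[e^{\theta H_j(s,s+t)}\mid\mathcal F_s]\le N_j<\infty.\tag{5}$$

*Then, with $j_{n+1}={\rm out}$,*

$$E[e^{\theta B}]\le q_{\rm out}+\sum_{n\ge1}\ \sum_{j_1,\dots,j_n\in V}q_{j_1}\prod_{k=1}^nN_{j_k}Q_{j_kj_{k+1}}.\tag{6}$$

*Proof.* For a sequence $f\ge0$ and $0\le\alpha<1$, define

$$f^\alpha(t)=\max_{s\le t}\alpha^{t-s}f(s),\qquad\|f\|_\alpha=(1-\alpha)\sum_{t\ge0}f^\alpha(t).$$

This functional is monotone, positively homogeneous, countably subadditive, and invariant under delaying $f$. It dominates $\sup f$. With $f^\alpha(-1)=0$, the numbers $a(t)=f^\alpha(t)-\alpha f^\alpha(t-1)$ are non-negative and satisfy

$$f(t)\le\sum_{s\le t}a(s)\alpha^{t-s},\qquad\sum_sa(s)=\|f\|_\alpha.\tag{7}$$

With $\alpha_{\rm out}=0$, definition (4) reads $Q_{ij}=\|(e^{-\theta\lambda_{ij}})^{\alpha_j}\|_{\alpha_i}$.

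Fix $j_1,\dots,j_n$, and follow the routes with this sequence backwards. At each stage, let $f(t)$ be the largest value of $e^{\theta\cdot\text{deficit}}$ over partial routes that have reached age $t$. The sequence $f$ is adapted. At the output it is the indicator of $\{0\}$, which has norm one.

Crossing the connection from $j$ back to $i$ replaces $f$ by $g(t)=\max_{s\le t}f(s)e^{-\theta\lambda_{ij}(t-s)}$. By (7) with $\alpha=\alpha_j$,

$$g(t)\le\sum_{s\le t}a(s)\,(e^{-\theta\lambda_{ij}})^{\alpha_j}(t-s).$$

Hence $\|g\|_{\alpha_i}\le Q_{ij}\|f\|_{\alpha_j}$.

A sojourn in $j$ replaces $f$ by $g(t)=\max_{s\le t}f(s)e^{\theta G_j(s,t)}$. By (7),

$$g^{\alpha_j}(t)\le\sum_{s\le t}a(s)\max_{s\le b\le b'\le t}\alpha_j^{\,b-s}e^{\theta G_j(b,b')}\alpha_j^{\,t-b'}=\sum_{s\le t}a(s)\,\alpha_j^{\,t-s}e^{\theta H_j(s,t)}.$$

Since $a(s)$ is $\mathcal F_s$-measurable, (5) gives $E\|g\|_{\alpha_j}\le N_jE\|f\|_{\alpha_j}$.

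The last connection, to the input, multiplies $\sup f$ by at most $q_{j_1}$. Summing over all sequences proves (6). ∎

## IV. Heavily Loaded Servers with Feedback

From now on, each server either has a constant rate or is regular. There is at least one regular server, and the regular servers are independent and have $C_j>r$. For them we set

$$\epsilon_j=C_j-r,\qquad m_j=v_j/\epsilon_j,\qquad T_j=v_j/\epsilon_j^2 .$$

These are the spare rate, the burstiness and the relaxation time of the server. Partition the regular servers into classes $V_1,\dots,V_L$ with scales $\mu_l$, so that $\mu_l/2\le m_j\le\mu_l$ for $j\in V_l$.

### A. The backlog formula

Fix a class $V$ and $\theta>0$. Replace every server outside $V$ by a constant-rate server with its mean rate. Call the resulting network $\mathcal N_V$, and compute $q$ and $Q$ from (4), with one modification.

A connection from $j$ to itself is a *return*. It is *short* if its duration satisfies $u<1/(\theta\epsilon_j)$. After a short return, a route sees nearly the same stretch of service again. We therefore leave short returns out of $Q_{jj}$, and subject them to the test

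$$\theta\lambda_{jj}(u)\ge2\psi(\theta\epsilon_ju).\tag{8}$$

Here $\psi(x)=\sqrt{x\log(e/x)}$ for $x\le1$, and $\psi(x)=1$ for $x\ge1$. The function $\psi$ is concave and non-decreasing, and $\psi(x)\ge x$ on $[0,1]$.

If some short return fails (8), set $\Psi_V(\theta)=\infty$. Otherwise let $\Psi_V(\theta)$ be the series (6) with all $N_j=2$. With $Q$ the matrix $(Q_{ij})_{i,j\in V}$ and $q$ the row vector $(q_j)_{j\in V}$,

$$\Psi_V(\theta)=q_{\rm out}+2q\sum_{n\ge0}(2Q)^n\,Q_{\cdot,{\rm out}}.\tag{9}$$

The series is finite exactly when all its entries are finite and the spectral radius satisfies ${\rm sp}(Q)<1/2$.

In this section, $K$ is a sufficiently large absolute constant, and every regular server satisfies two assumptions.

- **(A1)** *Heavy load:* $T_j\ge K^2t_j$.
- **(A2)** Every cycle through $j$ that contains no other server of its class has total delay at least $t_j\log(LT_j)$.

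Some condition like (A2) is needed for a formula in terms of means and variances. For a self-loop with $d=1$, the throughput is $E[\min(c_k,w)]$ by [4, Lemma 2], which depends on the whole distribution.

### B. Bounds on the backlog

Let $S'_j$ be the service of $j$ with its fluctuation $X_j$ multiplied by $L$. Let $W_{jj}^{\rm short}$ be $W_{jj}$ restricted to short returns. We combine the two into one element,

$$\tilde S_j=(S'_j\otimes W_{jj}^{\rm short})^*\otimes S'_j .$$

**Lemma 2.** *Let $j\in V_l$ and $\theta=1/(KL^2\mu_l)$. If the short returns of $j$ pass (8), then $\tilde S_j$ satisfies (5) with $N_j=2$.*

*Proof.* Put $\tau=1/(\theta\epsilon_j)$, $Y=\theta LX_j$ and $R=\theta LR_j$. Then $R$ satisfies (R1) with variance $\nu=\theta^2L^2v_j$. Moreover $\nu\tau\le1/K$, and $T_j\le\tau\le2KL^2T_j$.

A sojourn $[b,b')$ in $\tilde S_j$ contains disjoint gaps $I$, which are spent on short returns. Its contribution to $\theta H_j$ is

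$$Y(b,b')+\sum_I\Big(-Y(I)+\frac{|I|}\tau-\theta\lambda_{jj}(|I|)\Big)\le|Y(b,b')|+\sum_I\Big(|Y(I)|-\psi\Big(\frac{|I|}\tau\Big)\Big),$$

by (8) and $\psi(x)\ge x$.

Say that a gap has scale $a\ge0$ if $\tau2^{-a-1}<|I|\le\tau2^{-a}$. We consider only $a=0$ and the scales at which short returns exist. At scale $a$, cover $[s,s+t)$ by consecutive cells of length $\lfloor\tau2^{-a}\rfloor$. At most $1+2^{a+1}t/\tau$ cells are needed. A gap of scale $a$ meets at most two cells, and a cell meets at most three such gaps. Also $\psi(|I|/\tau)\ge2\beta_a$, where $\beta_a=\frac14\sqrt{2^{-a}(a+1)}$. Therefore

$$\theta H_j(s,s+t)\le R(s,s+t)+3\sum_a\Xi_a,\qquad\Xi_a=\sum_{\text{cells }J\text{ of scale }a}(R(J)-\beta_a)^+ .$$

We apply (R1) to a cell of scale $a$ with the parameter $s_a=150\sqrt{2^a(a+1)}$. This is permitted if

$$150^2(a+1)\,t_j\le K\tau2^{-a}.\tag{10}$$

For $a=0$, this follows from (A1). At the scale of a short return, (A2) gives $\tau2^{-a}\ge t_j\log(LT_j)$, while

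$$a+1\le\log_2(4KL^2T_j)\le(\log_2(4K)+3)\log(LT_j).$$

So (10) holds for large $K$.

For $K\ge300^2$ we have $4\nu s_a^2\tau2^{-a}\le a+1$. Conditionally on the ages before $J$, we obtain

$$E[e^{s_a(R(J)-\beta_a)^+}]\le1+10e^{(a+1)-s_a\beta_a}\le1+2^{-a},$$

and $E[e^{150R(J)}]\le10e\le e^4$ at scale zero. Since $R$ is subadditive over cells, successive conditioning gives

$$E[e^{s_a\Xi_a}\mid\mathcal F_s]\le e^{1+2t/\tau},\qquad E[e^{150R(s,s+t)}\mid\mathcal F_s]\le e^{4(1+2t/\tau)}.$$

As $\sum_a3/s_a\le11/150$, Hölder's inequality yields $E[e^{\theta H_j(s,s+t)}\mid\mathcal F_s]\le e^{0.1+0.2t/\tau}$. The left side of (5) is then at most

$$e^{0.1}\,\frac{1-e^{-1/\tau}}{1-e^{-0.8/\tau}}\le\frac{e^{0.1}}{0.8}<2 .\qquad∎$$

**Theorem 2.** *Assume (A1) and (A2). Let $\theta_l=1/(KL^2\mu_l)$ and $\theta_0=\min_l\theta_l$, and let*

$$b^*=\max_l\frac1{\theta_l}\log\Psi_{V_l}(\theta_l).$$

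*Then $E[e^{\theta_0B}]\le e^{\theta_0b^*}$. In particular, $E[B]\le b^*$ and $Pr(B>b^*+x)\le e^{-\theta_0x}$.*

*Proof.* We may assume that $b^*<\infty$. Let $B_l$ be the backlog of $\mathcal N_{V_l}$ with $S_j$ replaced by $S'_j$ for $j\in V_l$. The deficit of a route in the original network is the average of its deficits in these $L$ networks. Hence $B\le\frac1L\sum_lB_l$.

In the $l$-th network, merge each maximal run of sojourns that are joined by short returns into one sojourn in $\tilde S_j$. The remaining connections are those counted in $q$ and $Q$. Theorem 1 and Lemma 2 give $E[e^{\theta_lB_l}]\le\Psi_{V_l}(\theta_l)$. By convexity and Jensen's inequality,

$$E[e^{\theta_0B}]\le\frac1L\sum_lE[e^{\theta_lB_l}]^{\theta_0/\theta_l}\le e^{\theta_0b^*}.\qquad∎$$

### C. Quality of the bounds

We now show that the same formula is also a lower bound.

**Theorem 3.** *Assume (A1) and (A2). For every class $V_l$, with $\theta=K/\mu_l$,*

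$$E[B]\ge\frac1\theta\log\frac{\Psi_{V_l}(\theta)}2 .$$

*In particular, $r$ is not sustainable if $\Psi_{V_l}(\theta)=\infty$.*

Write $V=V_l$. The backlog is a supremum of affine functions of the service. By independence and Jensen's inequality, $E[B]\ge E[B_V]$, where $B_V$ is the backlog of $\mathcal N_V$. We work in $\mathcal N_V$ and choose the unit of traffic so that $\theta=1$. Then $K/2\le v_j/\epsilon_j\le K$ for $j\in V$.

Put $g=\sqrt{K/2}$ and $\ell_j=\lceil1/\epsilon_j\rceil$. A *block* at server $j$ is an interval of $\ell_j$ slots. By (A1), $\epsilon_jt_j\le1/K$, and so

$$\ell_j\ge t_j,\qquad\epsilon_j\ell_j\le2,\qquad g^2\le v_j\ell_j\le4g^2,\qquad v_jt_j\le1.\tag{11}$$

Conditionally on smaller ages, a block therefore has $X_j\ge g$ with probability at least $1/10$. The conditional mean of $X_j$ over any interval lies in $[-1,1]$.

**Lemma 3.** *If a short return fails (8), then $E[B_V]=\infty$.*

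*Proof.* Let the return be at $j$, with duration $u$ and allowance $\lambda$. Put $x=\epsilon_ju<1$ and $\eta=\log(e/x)$, so that $\lambda<2\sqrt{x\eta}$. Let $k=\lceil\eta/10\rceil$. Since $T_j\ge K/(2\epsilon_j)\ge e/x$, assumption (A2) gives $k\le\eta\le\log T_j\le u/t_j$.

An interval of length $u$ thus splits into $k$ parts, each of length at least $\max(t_j,u/(2k))$. Let $X$ be the fluctuation of $j$ over the interval. By (R3), with probability at least $10^{-k}\ge\sqrt x/17$,

$$-X\ge\sqrt{v_juk/2}\ge g\sqrt{x\eta}/5 .$$

For large $K$ this gives $E[(-X-\lambda)^+]\ge2x$.

A route can spend the interval in the server, with deficit $X-x$, or on the return, with deficit $-\lambda$. Since $E[X]=0$, the larger of the two has mean

$$-x+E[(-X+x-\lambda)^+]\ge x .$$

Routes through $j$ can repeat this choice over arbitrarily many consecutive intervals. ∎

For $j\in V$, let $Z_j(t)$ be the largest deficit of a partial route that is in server $j$ at age $t$ and is traced back to the input. It is bounded below by a constant. Define

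$$z_j=\inf_{t\ge0}\ \operatorname{ess\,inf}\ E[Z_j(t)\mid\mathcal F_t]\in(-\infty,\infty],\qquad z_{\rm out}=E[B_V].$$

Fix real numbers $y_i\le z_i$ for $i\in V$. A *move* from $j\in V\cup\{{\rm out}\}$ to a target $i\in V$ stays in $j$ for $h\ge0$ slots, and then crosses the connection back to $i$ with some duration $u$. If $j={\rm out}$ or $j=i$, we allow only $h=0$. If $j=i$, we exclude short returns. The *cost* of the move is $\epsilon_jh+\lambda_{ij}(u)$, and its *value* is $y_i$ minus its cost. Its *bin* is $\lfloor(h+u)/\ell_i\rfloor$.

**Lemma 4.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for large $K$. Consider $n\ge1$ moves from $j$, each of value at least $y$, no two of which have both the same target and the same bin. Suppose that either all of them or none of them are returns. If $j\in V$ or $n\ge n_0$, then*

$$z_j\ge y+cg\log(2n).$$

*If $j={\rm out}$, then $z_{\rm out}\ge y$ for every $n$.*

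*Proof.* The last claim follows by making one of the moves. For the first, start at age $t$ and condition throughout on $\mathcal F_t$. The servers remain independent.

*Many moves.* Let $k=\lfloor\frac12\log_{10}n\rfloor$. Choose $n_0\ge10^4$ so that $\exp(-\sqrt n/(k+1))\le10^{-6}$ for all $n\ge n_0$, and suppose that $n\ge n_0$.

To each move attach the *segment* of $k$ blocks at its target that begins where the move ends. Keep only the moves whose bins lie in the most frequent residue class modulo $k+1$. At least $n/(k+1)$ moves remain, and their segments at any one server are disjoint.

Call a segment *good* if its fluctuation is at least $kg$. Given all smaller ages, this has probability at least $10^{-k}\ge n^{-1/2}$. By successive conditioning at each server, and independence between servers, no segment is good with probability at most $10^{-6}$.

Order the segments by their final ages, breaking ties in a fixed way. Choose the first good segment, or the last segment if none is good. The route makes the corresponding move and stays in the target $i$ until the segment ends, at age $\sigma$. This is a bounded stopping time, and the choice is $\mathcal F_\sigma$-measurable. Hence $E[Z_i(\sigma)\mid\mathcal F_\sigma]\ge y_i$.

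By (3), (11) and the Cauchy–Schwarz inequality, the chosen segment has mean fluctuation at least

$$(1-10^{-6})kg-10^{-3}\cdot48g\sqrt k\ge0.9\,kg .$$

Its deficit is its fluctuation minus at most $2k$. The initial stay in $j$ is non-empty only when no move is a return. In that case the choice is independent of server $j$, so the stay has mean fluctuation at least $-1$. Altogether,

$$z_j\ge y+0.9kg-2k-1\ge y+kg/2 .$$

*Few moves.* Suppose that $j\in V$ and $n<n_0$. Take one move, with target $i$, and let $\ell=\min(\ell_i,\ell_j)$. We insert $\ell$ extra slots, either in $j$ just before the connection or in $i$ just after it. Both options end in server $i$ at the same age, and the deficit of the extra slots is their fluctuation minus at most $2$.

Denote the two fluctuations by $X'$ and $X''$. If $i\ne j$, they are independent, and we let $X'$ be one that covers a full block. If $i=j$, their intervals are disjoint because $u\ge\ell_j$, and we let $X'$ be the one at the larger age. In both cases $Pr(X'\ge g\mid X'')\ge1/10$. Thus

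$$E[\max(X',X'')]\ge E[X'']+\tfrac1{10}E[(g-X'')^+]\ge-1+\tfrac{g-1}{10}.$$

Including the initial stay, $z_j\ge y-4+(g-1)/10\ge y+g/20$.

The two cases prove the lemma, with $c$ depending only on $n_0$. ∎

*Proof of Theorem 3.* By Lemma 3, we may assume that all short returns pass (8).

Let $\gamma_{ij}(t)$ be the least cost of a move from $j$ to $i$ with $h+u=t$. Then $Q_{ij}=\|e^{-\gamma_{ij}}\|_{\alpha_i}$. The indicator of a bin has norm $1+(1-\alpha_i)(\ell_i-1)\le2$. Keep a cheapest move for each target and bin. By subadditivity of the norm,

$$e^{y_i}Q_{ij}\le2\sum_{\text{kept moves to }i}e^{\text{value}}.\tag{12}$$

Take as a family either all kept returns or all other kept moves from $j$. Let $x$ be a real number with $e^x\le\sum e^{\text{value}}$, summed over the family. Some finite subfamily has a sum of at least $0.9e^x$, and $\sum_n1/(2n^2)<0.9$. Sorting the subfamily by value shows that, for some $n$, it contains $n$ moves of value at least $x-\log(2n^2)$. For large $K$, Lemma 4 gives

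$$z_j\ge x+\kappa\quad(j\in V),\qquad z_{\rm out}\ge x-\log(2n_0^2),\tag{13}$$

where $\kappa=(cg-2)\log2$.

A route in $j\in V$ can also go directly to the input, after staying for one block if that block has a positive deficit. This gives $z_j\ge\log q_j+(g-2)/10$. After decreasing $c$ if necessary, we have $z_j\ge\log q_j+\kappa$.

Combine this with (12) and (13) for both families, and let $y_i\uparrow z_i$. With $M=e^\kappa/5$,

$$e^{z_j}\ge M\Big(q_j+\sum_{i\in V}e^{z_i}Q_{ij}\Big)\quad(j\in V),\qquad e^{z_{\rm out}}\ge\frac1{4n_0^2}\sum_{i\in V}e^{z_i}Q_{i,{\rm out}}.$$

Choose $K$ so large that $M\ge8n_0^2$. The row vector $\xi=(e^{z_j}/M)_{j\in V}$ satisfies $\xi\ge q+2\xi Q$. By iteration, $\xi\ge q\sum_n(2Q)^n$. Therefore

$$e^{z_{\rm out}}\ge2q\sum_{n\ge0}(2Q)^nQ_{\cdot,{\rm out}}.$$

Direct connections from the input to the output give $e^{z_{\rm out}}\ge q_{\rm out}$. Adding the two inequalities yields $2e^{E[B_V]}\ge\Psi_V$. ∎

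## V. Servers at Other Loads

Access links and return paths are often lightly loaded. We can include them if the constant may depend on the service distribution. Fix $r_0>0$, and consider regular servers for which there is $p\in(0,1)$ with

- **(R4)** $Pr\big(S_j(-s-1,-s)\le r_0/2\mid\mathcal F_s\big)\ge p$ for all $s\ge0$.

For every $r_0>0$, this holds for i.i.d. exponential service and for On-Off service with positive transition probabilities. These are the two models evaluated in [4].

**Theorem 4.** *Fix $r_0>0$ and a finite list of regular service laws that satisfy (R4). Let the random servers be independent with laws from the list, let $r_0\le r<C_j$, and form one class per law, with $\mu_l=m_j$. Assume that every cycle has positive delay, and that (A2) holds for the classes that satisfy (A1). Then there is a constant $K'$, depending only on the list and on $r_0$, such that Theorems 2 and 3 hold when $K$ is replaced by $K'$ for the classes that violate (A1).*

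*Proof.* The proofs in Sec. IV treat each class separately. Consider a class $V$ that violates (A1), so that $v_j/C_j^2\le T_j<K^2t_j$. Constants below depend only on the list and on $r_0$.

*Upper bound.* The proof of Lemma 2 uses (A1) and (A2) only to obtain $\tau\ge1$ and (10). Here $\tau=K'L^2T_j$, which lies between two constant multiples of $K'$. Returns have positive duration, so every relevant scale has $\tau2^{-a}\ge1$ and $a\le\log_2\tau$. Both requirements hold for large $K'$.

*Lower bound.* We keep the original units. Since $m_j=\sqrt{v_jT_j}$ is bounded, $\theta=K'/m_j$ tends to infinity with $K'$, uniformly in $r$. For large $K'$ we have $\theta\epsilon_j=K'/T_j\ge1$, so there are no short returns. All $\epsilon_j$ in the class are equal, and hence

$$Q_{ij}=\|e^{-\theta\lambda_{ij}}\|_{\alpha_i}\le\sum_ue^{-\theta\lambda_{ij}(u)}.$$

This replaces (12). We use only moves with $h=0$, and bins of one slot.

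Let $\Delta(i,j)$ be the least delay of a walk from $i$ to $j$, with $\Delta(j,j)=0$ and $\Delta(i,j)=\infty$ if there is no such walk. Let $\mathcal G_{j,t}$ be generated by the history of each server $i\in V$ up to age $t+\Delta(i,j)$. Define $z_j$ with $\mathcal G_{j,t}$ in place of $\mathcal F_t$. We have $\mathcal F_t\subset\mathcal G_{j,t}$. By the triangle inequality, $\mathcal G_{j,t}\subset\mathcal G_{i,t+u}$ for every move from $j$ to $i$ of duration $u$. Given $\mathcal G_{j,t}$, the servers are independent, and no slot that a route from $j$ at age $t$ can use has been revealed.

We claim that Lemma 4 holds with $cg$ replaced by a constant $c'>0$, and with a new constant $n_0$.

For many moves, use segments of $k=\lfloor\log n/(2\log(1/p))\rfloor$ slots. Call a segment good if each of its slots offers at most $r_0/2$. A good segment has deficit at least $kr_0/2$, and conditional probability at least $n^{-1/2}$. Thin and choose as before. No segment is good with probability at most $\exp(-\sqrt n/(k+1))$. By (R1), the deficit of the last segment has a second moment of at most a constant times $k^2$. For $n\ge n_0$, the chosen segment therefore has mean deficit at least $kr_0/4$.

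For few moves, inspect the slot of server $j$ between ages $t$ and $t+1$. Stay for this slot if it offers at most $r_0/2$, and then make the move. The expected additional deficit is at least $pr_0/2$. Because cycles have positive delay, $u+\Delta(j,i)\ge1$. The inspected slot is thus $\mathcal G_{i,t+u}$-measurable, and the definition of $z_i$ applies in either outcome. This proves the claim.

The same optional stay gives $z_j\ge\theta^{-1}\log q_j+pr_0/2$. Now rescale so that $\theta=1$. The proof of Theorem 3 applies with $c'\theta$ in the role of $cg$, and this quantity is arbitrarily large for large $K'$. ∎

## VI. Evaluation for Specific Topologies

In the next two corollaries, all servers are independent and identically distributed, with $m=v/(C-r)$. Between servers there are no self-loops and no parallel links. Then $L=1$, and (A2) is vacuous. We assume either (A1), in which case $K$ is absolute, or the hypotheses of Theorem 4, in which case $K$ stands for the constant that applies there.

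**Corollary 1.** *Let $Q_{ij}(\theta)=e^{-\theta(w_{ij}-rd_{ij})}$ on the links between servers, and zero elsewhere. The rate $r$ is sustainable if ${\rm sp}\,Q(1/(Km))<1/2$, and only if ${\rm sp}\,Q(K/m)<1/2$.*

*Proof.* This is the matrix (4), and there are no returns. ∎

Suppose, for instance, that every link has the same allowance, and that the adjacency matrix has spectral radius $\rho\ge1$. The required allowance then lies between $m\log(2\rho)/K$ and $Km\log(2\rho)$.

For a multicast sender with $n$ receivers and an allowance $b$ on each round trip, ${\rm sp}(Q)^2=ne^{-\theta b}$. The required allowance is of order $m\log(4n)$, although each loop alone needs only order $m$. A logarithmic effect of the group size is known from [14]. It shows that loops cannot in general be dimensioned one at a time. On a path, however, they can.

**Corollary 2 (nested loops).** *Consider $H$ servers in tandem, with total forward delay $\Delta$ between the first and the last, attached to the input and output without delay. Add any family of nested or overlapping feedback links. For a loop that encloses $h\ge2$ servers, let $b$ be its window minus $r$ times its round-trip delay.*

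1. *If some loop has $b\le hm/(2K)$, then $r$ is not sustainable.*
2. *If every loop has $b\ge3Khm$, then*

$$r\Delta+\frac{(H-1)m}{2K}\le E[B]\le r\Delta+2KHm .$$

*Proof.* A loop gives ${\rm sp}(Q)\ge e^{-\theta b/h}$. At $\theta=K/m$, this exceeds $1/2$ in the first case. The forward walk alone gives $\Psi\ge2^He^{\theta r\Delta}$, so Theorem 3 yields the lower bound in the second case.

For the upper bound, let $\theta=1/(Km)$. Let $\Delta_j$ be the forward delay from server $1$ to server $j$, and put $\phi_j=4^je^{\theta r\Delta_j}$. The matrix $\tilde Q_{ij}=Q_{ij}\phi_i/\phi_j$ has entries $1/4$ on forward links. On a feedback link its entry is $4^{h-1}e^{-\theta b}\le5^{-h}$. Its row sums are therefore at most $0.3$, and

$$\Psi\le\frac2{1-0.6}\cdot\frac{\phi_H}{\phi_1}\le5^He^{\theta r\Delta}.$$

Theorem 2 completes the proof. ∎

Finally, consider the single loop of [4], with window $w$ and delay $d$, around a regular server with relaxation time $T$. Assume (A1) and (A2). By concavity of $\psi$, the test (8) and the condition $Q_{11}<1/2$ combine into one rule. The rate $r$ is sustainable if $w-rd\ge2Km\,\psi(d/T)$, and it is not sustainable if $w-rd<m\,\psi(d/T)/(2K)$. The required allowance is thus of order

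$$\sqrt{vd\log(eT/d)}\quad\text{for }d\le T,\qquad\qquad \frac v{C-r}\quad\text{for }d\ge T .$$

This quantifies the interplay, observed in [4], between the time scales of the feedback and of the service.

The formula also captures interactions between unequal servers. Suppose that $d\ge KT$, and that the loop contains in addition a constant-rate server with spare rate $0<\epsilon'\le\epsilon=C-r$. Then

$$Q_{11}=e^{-\theta(w-rd)}\,\frac{1-e^{-\theta\epsilon}}{1-e^{-\theta\epsilon'}},$$

and the required allowance grows to order $m\log(2\epsilon/\epsilon')$, although the added server has no randomness.

## VII. Conclusions

We have given an MGF bound for networks of window flow control loops with any topology. For independent regular servers, under the stated load and delay assumptions, the bound has a matching converse. One matrix then determines the sustainable rates, the required windows and the mean backlog, up to a rescaling of $\theta$ that does not depend on the layout of the network. Nested loops on a path of identical servers can be dimensioned separately, while branching costs an allowance logarithmic in the spectral radius.

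It would be useful to obtain small constants, and to find a formula whose accuracy does not depend on the number of classes. A converse for adaptive windows, as in the TCP models of [18], remains open.
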